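# On Least Squares Radial Basis Function Nets: The Threshold for Consistency, Optimal Convergence Rates, and Receptive Field Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—*A radial basis function (RBF) net is usually trained by taking its n centers from the N samples, or from a clustering of them, and fitting its output weights by ordinary least squares. Xu, Krzyżak, and Yuille (1994) asked whether this estimator is consistent and whether it converges faster than kernel regression. We answer both questions, without truncation or regularization, for a class of smooth basis functions that includes the Gaussian. With sampled centers, no choice of parameters gives consistency for all distributions. For regular input densities there is a threshold, which we locate up to logarithmic factors. For Gaussians of width h on a cube it is $N\approx n\min\{(nh^d)^2,n\}$. With more samples the net is consistent, and with fewer its error grows faster than every power of N. On the consistent side, a receptive field slightly wider than the spacing of the centers gives squared error $O(n/N+n^{-2q/d})$ for every order of smoothness q, and hence the minimax rate. For Gaussians we show that this widening is necessary.*

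**Keywords**—Radial basis function networks, Least squares estimator, Statistical consistency, Convergence rate, Receptive field size, k-means clustering, Runge phenomenon.

## 1. INTRODUCTION

Since the work of Broomhead and Lowe (1988) and Moody and Darken (1989), RBF nets have mostly been trained in two stages. The centers are chosen from the inputs alone, and the output weights are then obtained from a linear least squares problem. Xu, Krzyżak, and Yuille (1994) called the net *type-I* when the centers are samples and *type-II* when they are cluster means. They observed that the kernel regression estimator (KRE) is a normalized RBF net, and deduced that consistent nets exist, with squared error $O(n^{-2q/(2q+d)})$ for $n$ hidden units and smoothness $q$. They left open whether the least squares nets of these two types are themselves consistent, and whether they have a better rate.

Later statistical work has studied modified estimators. Krzyżak, Linder, and Lugosi (1996) and Krzyżak and Schäfer (2005) minimize the empirical error over all parameters in restricted classes of nets. Györfi, Kohler, Krzyżak, and Walk (2002) truncate the output of linear least squares. Rudi, Camoriano, and Rosasco (2015) obtain optimal rates with sampled centers and a ridge penalty. Regularization is also used in the Gaussian kernel rates of Eberts and Steinwart (2013) and Lin and Reimherr (2025).

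For unmodified least squares, the general theory (Cohen, Davenport, & Leviatan, 2013) needs a bound on how sharply a function in the model can concentrate. Such bounds are known for kernels of finite smoothness with well spaced centers (Sun & Ling, 2025). For the Gaussian, Platte and Driscoll (2005) found a Runge phenomenon in one-dimensional interpolation with equally spaced centers. Adcock, Huybrechs, and Piret (2022) analyze a regularized least squares method with such centers, and leave the required number of samples open. To our knowledge, no threshold for consistency has been established for nets of type-I or type-II.

In this paper we find that threshold. First, we show that it is governed by one explicit ratio, which involves the number of units, the size of the receptive field, the smoothness of the basis function, and the shape of the input domain. The net is consistent when this ratio is small and diverges when it is large, even though the training error converges in both cases. Second, we show that some assumption on the inputs is needed, because the type-I net is never universally consistent. Third, we improve the rate $n^{-2q/(2q+d)}$ to $n^{-2q/d}$ and obtain the minimax rate in the sample size. Fourth, we determine both ends of the range of good receptive fields for the Gaussian.

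Section 2 defines the nets. Section 3 explains the results informally. Section 4 states the theorems on consistency and rates, and Section 5 treats the receptive field. Section 6 concludes. All proofs are in the appendix.

## 2. LEAST SQUARES NETS AND BASIC ASSUMPTIONS

### 2.1. Nets of Type-I and Type-II

Let $(X_l,Y_l)$, $l=1,\dots,N$, be independent copies of $(X,Y)\in R^d\times R$. Let $\mu$ be the law of $X$, and let $f(x)=E\{Y|X=x\}$. Vector outputs can be treated one coordinate at a time. Given a basis function $\phi$, centers $z_1,\dots,z_n$, and a receptive field size $h$, put

$$\phi_i(x)=\phi\Big(\frac{x-z_i}{h}\Big),\qquad S=\sum_{i=1}^n\phi_i,\qquad V=\Big\{\frac1S\sum_{i=1}^nw_i\phi_i:\ w\in R^n\Big\}.\tag{1}$$

The *least squares net* $\hat f$ minimizes the training error

$$\frac1N\sum_{l=1}^N|Y_l-g(X_l)|^2\tag{2}$$

over $g\in V$. The weights are unrestricted and the output is not truncated.

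In a net of *type-I*, $z_i=X_i$ for $i\le n$.

In a net of *type-II*, the centers are computed from $X_1,\dots,X_N$ by k-means clustering. We require that each input be assigned to a nearest center, that each center be the mean of its nonempty cluster, and that relocating any single center cannot reduce $\sum_l\min_i|X_l-z_i|^2$. Every global minimizer of this sum qualifies.

### 2.2. Basis Functions and Input Distributions

The basis function $\phi$ is positive, continuous, integrable, radial, and nonincreasing in $|x|$, with $\phi(0)=1$. We assume that its Fourier transform $\hat\phi$ is positive and that, for some $0<\beta\le2$ and $b>0$,

$$\lim_{|\xi|\to\infty}\frac{-\log\hat\phi(\xi)}{|\xi|^\beta}=b,\qquad \sqrt{\log(e/\phi)}\ \text{ is Lipschitz}.\tag{3}$$

The Gaussian $e^{-|x|^2}$ satisfies eqn (3) with $\beta=2$. The functions $(1+|x|^2)^{-s}$, $s>d/2$, which have polynomial tails, satisfy it with $\beta=1$.

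Except in Theorem 3, $\mu$ is supported on a compact convex set $\Omega$ with nonempty interior, and its density on $\Omega$ lies between two positive constants. The density need not be continuous. We choose the unit of length so that $\Omega$ has diameter at most $1/4$.

We call $\Omega$ *round* if it is a union of balls of one fixed radius, as is the case when its boundary is $C^2$. We say that $\Omega$ *has a corner* if there are a point $x_0\in\Omega$ and a vector $v$ with $|x-x_0|\le v\cdot(x-x_0)$ on $\Omega$. Every polytope has a corner.

## 3. MAIN RESULTS: AN INFORMAL DESCRIPTION

### 3.1. Terms and Notation

The error is measured by $\|g\|_\mu^2=\int g^2d\mu$. Write

$$L=\log N,\qquad \delta=n^{-1/d},\qquad \kappa=\min\Big\{\Big(\frac h\delta\Big)^\beta,\frac1\delta\Big\},\qquad R_\gamma=\frac{n\kappa^\gamma}{N}.\tag{4}$$

The length $\delta$ is the typical spacing of the centers. We call $\kappa$ the *local degree* of the net. The exponent $\gamma$ will be $1$ or $d$.

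Fix $A=2d^2+9d+3d/\beta$, a value that we have not tried to optimize. Except in Theorem 3, $n$ and $h$ are deterministic functions of $N$ such that

$$n\to\infty,\qquad nL^A\le N,\qquad \delta\le h\le1.\tag{5}$$

The range of $h$ covers every sequence satisfying the usual KRE conditions $h\to0$ and $nh^d\to\infty$.

The letters $C,c$ denote positive constants that may change from line to line. They depend only on $d$, $\Omega$, $\phi$, the density bounds, and, where it occurs, $q$. A statement holds *with high probability* if its probability tends to one as $N\to\infty$.

### 3.2. Main Results

3.2.1. *The Threshold.* Ignore logarithmic factors for the moment. On a ball of radius $\kappa\delta$, the functions in $V$ behave like polynomials of degree $\kappa$. In the interior of $\Omega$ these resolve details of size $\delta$, as one expects from $n$ units. Perpendicular to the boundary, however, they resolve details of size $\kappa\delta/\kappa^2=\delta/\kappa$. Thus a *wider* receptive field allows *sharper* features at the boundary.

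The smallest region on which the net can concentrate has volume $1/(n\kappa)$ at a round boundary and $1/(n\kappa^d)$ at a corner. It contains about $1/R_\gamma$ samples. If this number is large, the samples control the net everywhere (Theorem 1). If it is small, some net is bounded at every sample but has an exponentially large norm, and least squares amplifies the noise in that direction (Theorem 2).

3.2.2. *The Rates.* Once $\kappa$ exceeds a multiple of $\log n$, the net approximates as well as polynomials of degree proportional to $1/\delta$. This gives the error $n^{-q/d}$ for every $q$ (Theorem 4). The KRE bounds of Xu et al. (1994) need a smooth density for higher smoothness, and a sign-changing kernel for $q>2$. Neither is needed here.

3.2.3. *Sources of the Methods.* Lemma 3(A) follows Madych and Nelson (1992), and Lemma 4 is related to the eigenvalue bounds of Narcowich and Ward (1991). Lin and Reimherr (2025) use products of polynomials with a Gaussian, and pointwise bounds in terms of two norms, for a fixed Gaussian kernel. The treatment of k-means in Lemma 1 is an empirical version of a property of optimal quantizers (Gruber, 2004). The model for Theorem 2 is the growth of polynomials bounded at equally spaced points (Coppersmith & Rivlin, 1992; Platte, Trefethen, & Kuijlaars, 2011). The effect in Theorem 5 is known for Gaussians on grids (Maz'ya & Schmidt, 2007). The new step is a comparison of nets with polynomials in both directions, which is uniform in $h$ and allows clustered random centers up to the boundary.

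## 4. CONSISTENCY, DIVERGENCE, AND CONVERGENCE RATES

Except for Theorem 3, every theorem applies to both types of net.

### 4.1. Statistical Consistency

**THEOREM 1.** ($L_2$ consistency.) *Let $f\in L_2(\mu)$, $\operatorname{Var}\{Y|X\}\le\sigma^2$, $h\to0$, and $nh^d\to\infty$.*

*(A) Let $\gamma=d$, or let $\Omega$ be round and $\gamma=1$. If $R_\gamma\le L^{-A}$, then $\hat f$ is unique with high probability, and $\|\hat f-f\|_\mu\to0$ in probability.*

*(B) Whatever the size of $R_\gamma$, the training error of $\hat f$ tends to $E|Y-f(X)|^2$ in probability.*

**THEOREM 2.** (Divergence.) *Let $f\in L_2(\mu)$, and let $Y$ have a uniformly bounded conditional density given $X$. Let $\gamma=1$, or let $\Omega$ have a corner and $\gamma=d$. If $R_\gamma\ge L^A$, then with high probability $\hat f$ is unique and*

$$\|\hat f-f\|_\mu\ \ge\ \exp\big(cR_\gamma^{1/\gamma}/L^{2d+1}\big)\ \ge\ \exp(cL^2).\tag{6}$$

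Theorem 2 applies to every regression function, including $f=0$, with additive Gaussian noise of any fixed positive variance. For power laws, the two theorems leave only the critical line undecided.

**COROLLARY 1.** (The threshold.) *Let $\gamma=1$ if $\Omega$ is round and $\gamma=d$ if it has a corner. Let $f\in L_2(\mu)$, and let the noise be Gaussian, nondegenerate, and independent of $X$. Suppose that $n\asymp N^s$ and $nh^d\asymp n^t$, where $0<s,t<1$. Then $\|\hat f-f\|_\mu$ tends in probability to zero or to infinity according as*

$$s\Big(1+\frac\gamma d\min\{\beta t,1\}\Big)\tag{7}$$

*is smaller or larger than one.*

The KRE is consistent for every input distribution. The least squares net does not share this property, however it is tuned.

**THEOREM 3.** (No universal consistency, type-I.) *Let $n\le N$ and $h>0$ be any sequences with $n\to\infty$. Let $Y$ be standard normal and independent of $X$. There is a compactly supported nonatomic $\mu$ such that $P\{\|\hat f-f\|_\mu>N\}\to1$ along a subsequence of $N$.*

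### 4.2. Convergence Rates

For $q>0$, let $\mathcal H(q,M)$ consist of the restrictions to $\Omega$ of the functions on $R^d$ whose Hölder norm of order $q$ is at most $M$. For integer $q$, the derivatives of order $q-1$ are required to be Lipschitz.

**THEOREM 4.** (Convergence rates.) *For each $q>0$ there is a constant $C_q$ with the following property. If $h\ge C_q\delta(\log n)^{1/\beta}$, then with high probability the inputs are such that, for all $f\in\mathcal H(q,M)$:*

*(A)* $\ \min_{g\in V}\sup_\Omega|f-g|\le CMn^{-q/d}$.

*(B) If also $\operatorname{Var}\{Y|X\}\le\sigma^2$ and $R_\gamma\le L^{-A}$, with $\gamma$ as in Theorem 1(A), then*

$$E\big\{\|\hat f-f\|_\mu^2\,\big|\,X_1,\dots,X_N\big\}\le C\Big(\frac{\sigma^2n}N+M^2n^{-2q/d}\Big).\tag{8}$$

For $n\asymp N^{d/(2q+d)}$, the squared error is therefore $O(N^{-2q/(2q+d)})$ in probability. This is the minimax rate (Stone, 1982), with no logarithmic loss. The KRE uses $N$ hidden units to reach it.

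### 4.3. Examples for Specific Basis Functions

Up to logarithmic factors, the number of samples at which divergence gives way to consistency is as follows.

| Basis function | Round domain | Domain with a corner |
|---|---|---|
| Gaussian | $n\min\{(nh^d)^{2/d},\,n^{1/d}\}$ | $n\min\{(nh^d)^2,\,n\}$ |
| $(1+\lVert x\rVert^2)^{-s}$ | $n^{1+1/d}h$ | $n^2h^d$ |

For fixed $h$ on a cube, both rows give $N\approx n^2$, as for polynomials. For $h$ close to the spacing of the centers, both give $N\approx n$. The rate (8) is the same in both rows. Hence the loss caused by heavy tails in the KRE bounds of Xu et al. (1994, Section 4.6) does not occur here.

## 5. CHOICE OF THE RECEPTIVE FIELD SIZE

Theorem 2 limits $h$ from above. The next theorem shows that, for the Gaussian, the lower limit in Theorem 4 has the correct order.

**THEOREM 5.** (Narrow receptive fields.) *Let $\phi(x)=e^{-|x|^2}$, $f(x)=x_1$, and $\delta\le h\le\delta\sqrt{\log n}$. For each $\epsilon>0$ there is a constant $C_\epsilon$ such that, for large $N$, with probability at least $1-\epsilon$,*

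$$\min_{g\in V}\|f-g\|_\mu\ \ge\ \frac{\delta}{\log^2n}\exp\big(-C_\epsilon h^2/\delta^2\big).\tag{9}$$

Let $q>1$. If $h\le c\delta\sqrt{\log n}$ with $c$ small, the right side of eqn (9) is much larger than $n^{-q/d}$. Thus the rate (8) can fail even for a linear function. Within the range (5), on a round domain ($\gamma=1$) or one with a corner ($\gamma=d$), the good Gaussian receptive fields are

$$n^{-1/d}\sqrt{\log n}\ \lesssim\ h\ \lesssim\ n^{-1/d}(N/n)^{1/(2\gamma)}.\tag{10}$$

The left end is sharp up to a constant and the right end up to a power of $L$. The right-hand restriction disappears when $n^{1+\gamma/d}L^A\le N$.

For every basis function considered here, the choice

$$h=n^{-1/d}(\log n)^{2/\beta}\tag{11}$$

gives eqn (8) whenever $nL^{A+2d}\le N$. It requires no knowledge of $q$, $f$, or the density.

By contrast, the bias–variance balance for the KRE suggests $h\asymp n^{-1/(2q+d)}$, which Xu et al. (1994) proposed as a qualitative guide for nets of both types. Consider Gaussians on a cube, with Gaussian noise and the optimal number $n\asymp N^{d/(2q+d)}$ of units. If $2q>d$, this rule gives the minimax rate. If $2q<d$, then

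$$R_d\asymp n^{2q(d-2q)/(d(2q+d))},$$

and the net diverges. This happens already for Lipschitz functions in three dimensions.

## 6. CONCLUSIONS

For regular inputs, the consistency of least squares nets of type-I and type-II is decided by the ratio $n\kappa^\gamma/N$, where $\gamma=1$ for round domains and $\gamma=d$ for domains with a corner. The training error converges on both sides of this threshold. With a receptive field tied to the spacing of the centers, ordinary least squares attains the minimax rate for every order of smoothness.

We have not determined what happens within logarithmic factors of the threshold. For convex domains that are neither round nor have a corner, we have only placed the threshold between $n\kappa$ and $n\kappa^d$. Basis functions of finite smoothness are not covered.

## APPENDIX: PROOFS

### A.1. Preliminaries

Throughout, $N$ is large. The origin is any point of $\Omega$, and the orthonormal axes are arbitrary. Let $\Omega(x,r)=\Omega\cap B(x,r)$. For $x\in\Omega$ and $r\le1$, this convex set contains $x+r(\Omega-x)$, so its volume is comparable to $r^d$.

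Write $I=[-1,1]^d$, $\|P\|_I=\sup_I|P|$, and $\|g\|_N^2=N^{-1}\sum_lg(X_l)^2$. Degree means total degree, $|E|$ is the volume of a set $E$, and $T_k$ is the Chebyshev polynomial.

Besides the classical inequalities of Markov, Bernstein, and Jackson for polynomials, we use four published results. In the first two, $P$ has degree at most $k$, where $k\ge1$.

**(F1)** If $Q$ is a convex body and $E\subset Q$ has positive volume, then $\sup_Q|P|\le(4d|Q|/|E|)^k\sup_E|P|$ (Brudnyi & Ganzburg, 1973).

**(F2)** There is an integer $m_d$ with the following property. If a cube $Q$ is divided into $(m_d(k+1))^d$ equal subcubes and $Z\subset Q$ meets each of them, then $\sup_Q|P|\le C^k\sup_Z|P|$ (Madych & Nelson, 1992).

**(F3)** Consider a class of sets of VC dimension $v$. If $m\ge C_\epsilon(v+\log(1/\eta))$, then with probability at least $1-\eta$ an i.i.d. sample of size $m$ meets every member of probability at least $\epsilon$ (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989).

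**(F4)** Let $Z_1,\dots,Z_m$ be i.i.d. in a separable Hilbert space, with $\|Z_1\|^2\le\Lambda$ and $\|EZ_1\otimes Z_1\|\le1$. Then $\|m^{-1}\sum Z_l\otimes Z_l-EZ_1\otimes Z_1\|\le1/2$ with probability at least $1-Cm^2e^{-cm/\Lambda}$ (Oliveira, 2010, Lemma 1, whose bound is independent of the dimension).

*A local polynomial inequality.* Let $\gamma=d$, or let $\Omega$ be round and $\gamma=1$. Then

$$P(x)^2\le Ck^{d+\gamma}\ell^{-d}\int_{\Omega(x,\ell)}P^2\,dy\qquad(x\in\Omega,\ \ell\le1).\tag{A.1}$$

For $\gamma=d$, let $|P|$ attain its maximum over $Q=\Omega(x,\ell)$ at $y$. Markov's inequality on segments shows that $|P|$ is at least half this maximum on $y+(Q-y)/(4k^2)$, which gives eqn (A.1).

For a round domain, $x$ lies in a ball of radius $c\ell$ inside $\Omega(x,\ell)$. Rescale it to the unit ball, and regard $P$ as a function on the unit sphere of $R^{d+1}$ that ignores the last coordinate. By Bernstein's inequality on great circles, $|P|$ is at least half its maximum on a cap of radius $1/(2k)$. This cap projects onto a set of volume at least $ck^{-d-1}$, which again gives eqn (A.1).

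*Peaked polynomials.* For odd $k$, let $\psi_k(t)=\pm T_k(t)/(kt)$, with the sign chosen so that $\psi_k(0)=1$. It is an even polynomial of degree $k-1$. Since $|T_k(\sin\alpha)|=|\sin k\alpha|$,

$$|\psi_k(t)|\le\min\{1,1/(k|t|)\}\ \ (|t|\le1),\qquad |\psi_k(t)|\ge2/\pi\ \ (|t|\le1/k).\tag{A.2}$$

Thus $\Psi_k(y)=\psi_k(|y|/(2\sqrt d))$ is a polynomial in $y\in R^d$ of degree less than $k$.

*The Hilbert space of the kernel.* Write $\phi(x)=\int e^{i\xi\cdot x}\nu(\xi)d\xi$, where $\nu$ is a positive probability density. Let $H$ consist of the functions $v(x)=\int e^{i\xi\cdot x/h}G(\xi)\nu(\xi)d\xi$ with $\|v\|_H^2=\int|G|^2\nu<\infty$. Then $\langle v,\phi_i\rangle_H=v(z_i)$. Let $U=\operatorname{span}\{\phi_i\}$, so that $V=U/S$.

By eqn (3), $\int|\xi|^{2k}\nu\le(Ck^{1/\beta})^{2k}$. The Cauchy–Schwarz inequality therefore bounds each directional derivative of $v$ of order $k\ge1$ by $(Ck^{1/\beta}/h)^k\|v\|_H$. If $P$ is the Taylor polynomial of $v$ at $x$ of degree $k-1$, then

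$$\sup_{B(x,r)}|v-P|\le\big(Crk^{1/\beta-1}/h\big)^k\|v\|_H.\tag{A.3}$$

Also,

$$\|e^{i\eta\cdot x}\phi_j\|_H^2=\int\frac{\nu(\xi)^2}{\nu(\xi+h\eta)}\,d\xi\le Ce^{C|h\eta|^\beta}.\tag{A.4}$$

To see this, fix a small $\epsilon$ and use $ce^{-(b+\epsilon)|\xi|^\beta}\le\nu(\xi)\le Ce^{-(b-\epsilon)|\xi|^\beta}$ together with $|\xi+h\eta|^\beta\le(1+\epsilon)|\xi|^\beta+C|h\eta|^\beta$.

### A.2. The Centers

**LEMMA 1.** *Let $r_0=C\delta\log n$ for type-I and $r_0=C\delta$ for type-II. With high probability the following hold for all $x\in\Omega$.*

*(A) For $r_0\le r\le1$, the ball $B(x,r)$ contains between $cnr^d$ and $Cnr^d$ centers.*

*(B) The ball $B(x,\delta)$ contains at most $C\log n$ centers, and any two centers are at least $n^{-3}$ apart.*

*(C) If $\log n\le k\le c/\delta$ and $\deg P\le k$, then $|P(x)|\le C^k\max\{|P(z_i)|:|z_i-x|\le Ck\delta\}$.*

*Proof.* Take $m$ independent points from $\mu$. Chernoff's bound, applied on a net of locations and for dyadic radii, shows that with probability $1-O(1/m)$

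$$\#\{\text{points in }B(x,r)\}\asymp mr^d\quad\text{for all }x\in\Omega,\ \ C(\log m/m)^{1/d}\le r\le1.\tag{A.5}$$

*Type-I.* Equation (A.5) with $m=n$ gives (A) and the first part of (B). The second part fails with probability at most $Cn^{2-3d}$.

For (C), take $x'$ in a $\delta$-net of $\Omega$, and put $Q=\Omega(x',Bk\delta)$, where $B$ is a large constant and $Bk\delta\le1$. For $P\ne0$, (F1) shows that the set $\{|P|>(8d)^{-k}\sup_Q|P|\}$ fills at least half of $Q$. These sets are positivity sets of polynomials of degree at most $2k$, so their VC dimension is at most $(2k+1)^d$.

Given their number, the centers in $Q$ are i.i.d. from $\mu$ conditioned on $Q$. By (A), this number is at least $cB^dk^d$. For large $B$, (F3) shows that so many centers meet all the above sets, except with probability $n^{-3}$. A union bound over the $O(n^2)$ pairs $(x',k)$ proves (C). No relation between $n$ and $N$ has been used.

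*Type-II.* Assume eqn (A.5) with $m=N$. Let $\rho$ be the largest distance from a point of $\Omega$ to the nearest center, attained at $x$. Comparison of volumes gives $\rho\ge c\delta$, so eqn (A.5) applies at the radii $\rho/4$ and $\rho$.

Fix $i\ne j$. The cluster of $z_i$ lies in $B(z_i,\rho)$ and so has $N_i\le CN\rho^d$ members. Since $z_i$ is their mean, reassigning them to $z_j$ raises the sum of squares by exactly $N_i|z_i-z_j|^2$. Now move $z_i$ to $x$ and assign to it the inputs in $B(x,\rho/4)$. Each of these was at distance at least $3\rho/4$ from every old center, so the sum falls by at least $cN\rho^{d+2}$.

The relocation cannot be an improvement. Hence $|z_i-z_j|\ge c\rho$ for all $i\ne j$, and packing gives $\rho\le C\delta$. Parts (A) and (B) follow. For large $B$, the set $\Omega(x,Bk\delta)$, for any $x\in\Omega$, contains a cube whose subcubes in (F2) have side greater than $2\rho$. Each subcube contains a center, so (F2) and (F1) give (C). ∎

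From now on, except in Lemma 6 and Theorem 3, the centers are assumed to have these properties. They imply that, on $\Omega$,

$$e^{-C-C(\delta\log n/h)^2}\le S\le Cnh^d\log n,\qquad|\nabla\log S|\le C(\log n)/h,\tag{A.6}$$

$$S\asymp nh^d\quad\text{for type-II, and for type-I when }h\ge\delta\log n.\tag{A.7}$$

For the upper bounds on $S$, count the centers in cubes of side $h$ and use the monotonicity and integrability of $\phi$. The lower bounds follow from Lemma 1(A) and the inequality $\phi(x)\ge e^{-C(1+|x|^2)}$, which is a consequence of eqn (3). Equation (3) also gives $|\nabla\phi|\le C\phi\sqrt{\log(e/\phi)}$. Jensen's inequality with weights $\phi_i/S$ then yields $|\nabla S|\le Ch^{-1}S\sqrt{\log(en/S)}$, which proves the gradient bound.

### A.3. Comparison of Nets with Polynomials

Put $\tau=\delta\kappa^{1/\beta}/h$. Then $\delta\le\tau\le1$, and $\tau<1$ only if $\kappa=1/\delta$. Define

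$$\Phi(x)=\tau^{-1}(\sin\tau x_1,\dots,\sin\tau x_d).$$

This map sends $\Omega$ into $I/4$, and it multiplies distances in $\Omega$ by factors between $1/2$ and $1$.

**LEMMA 2.** *If $\theta>0$ and $\deg P\le\theta/\delta$, then*

$$\|(P\circ\Phi)\phi_i\|_H\le C(1+\theta)^dn\,(2/\tau)^{\theta\kappa}e^{C\theta^\beta\kappa}\|P\|_I.$$

*Proof.* Let $k=\deg P$. The function $P\circ\Phi$ is a trigonometric polynomial with at most $(2k+1)^d$ terms. Its frequencies satisfy $|\eta|\le\tau k$, so $|h\eta|^\beta\le\theta^\beta\kappa$. Each coefficient is at most $\sup_{I/\tau}|P|$ in modulus. If $\tau=1$, this equals $\|P\|_I$. Otherwise $k\le\theta\kappa$, and Chebyshev's growth bound on lines through the origin gives $\sup_{I/\tau}|P|\le(2/\tau)^k\|P\|_I$. Apply eqn (A.4) to each term. ∎

**LEMMA 3.** *There are constants $a,\theta_0,C_0>0$ such that the following hold when $\kappa\ge C_0\log n$.*

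*(A) If $v\in H$ vanishes at all the centers, then $\sup_\Omega|v|\le(\tau/e)^{2a\kappa}\|v\|_H$.*

*(B) If $\deg P\le\theta_0/\delta$, then some $g\in V$ satisfies $\sup_\Omega|P\circ\Phi-g|\le e^{-a\kappa}\|P\|_I$.*

*Proof.* (A) Let $k=\lceil2a\kappa\rceil$. For small $a$ and large $C_0$ we have $\log n\le k\le3a\kappa\le c/\delta$. Apply Lemma 1(C) to the Taylor polynomial of $v$ at $x$, and bound its values at the centers by eqn (A.3) with $r=Ck\delta$. This gives

$$|v(x)|\le(C\delta k^{1/\beta}/h)^k\|v\|_H\le\big(C(3a)^{1/\beta}\tau\big)^k\|v\|_H.$$

Choose $a$ so that $C(3a)^{1/\beta}\le1/e$.

(B) Let $u$ be the orthogonal projection in $H$ of $v=(P\circ\Phi)S$ onto $U$, and put $g=u/S$. The function $v-u$ vanishes at the centers and has norm at most $\|v\|_H$. Since $(h/\delta)^2\ge\kappa\ge\log n$, eqn (A.6) gives $1/S\le n^C$. By (A) and Lemma 2, for $\theta_0\le1$,

$$\sup_\Omega|P\circ\Phi-g|\le n^C(\tau/e)^{2a\kappa}(2/\tau)^{\theta_0\kappa}e^{C\theta_0^\beta\kappa}\|P\|_I.$$

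Choose $\theta_0\le2a$ with $\theta_0\log2+C\theta_0^\beta\le a/2$. Then enlarge $C_0$ so that $n^C\le e^{a\kappa/2}$. ∎

The next lemma, combined with eqn (A.3), gives the opposite comparison: the numerator of every net is locally close to a polynomial of degree about $\kappa$.

**LEMMA 4.** *Every $u=\sum w_i\phi_i$ satisfies $\ \max_i|w_i|+\|u\|_H\le\exp(C\kappa\log^2n)\,\|u\|_\mu$.*

*Proof.* Let $Z\subset I$ be any $(\delta/4)$-separated set. By eqn (A.2) and packing,

$$\sum_{y'\in Z\setminus\{y\}}|\Psi_k(y-y')|^{d+1}\le C(k\delta)^{-d-1}\le\tfrac12\qquad(y\in Z)$$

for a suitable odd $k\le C/\delta$. The symmetric matrix $[\Psi_k(y-y')^{d+1}]$ therefore has an inverse of $\ell_1$ operator norm at most $2$. So for each $y\in Z$ there is a polynomial of degree at most $C/\delta$, bounded by $2$ on $I$, that equals one at $y$ and zero on the rest of $Z$.

Put $y_j=\Phi(z_j)$ and fix $i$. By Lemma 1(B) and greedy coloring, the points $y_j$, $j\ne i$, split into at most $C\log n$ classes, each $(\delta/2)$-separated. Each class has at most one point $y_j$ at distance less than $\delta/4$ from $y_i$. Remove that point, adjoin $y_i$, and take the polynomial just constructed for $y_i$. If a point $y_j$ was removed, multiply this polynomial by $|y-y_j|^2/|y_i-y_j|^2$, which is at most $Cn^6$ on $I$. The product over all classes is a polynomial $P_i$ with

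$$P_i(y_i)=1,\qquad P_i(y_j)=0\ \ (j\ne i),\qquad \deg P_i\le C(\log n)/\delta,\qquad\|P_i\|_I\le e^{C\log^2n}.$$

Now $w_i=\langle u,(P_i\circ\Phi)\phi_i\rangle_H$. Apply Lemma 2 with $\theta=C\log n$. Since $\beta\le2$ and $\tau\ge1/n$, we obtain $|w_i|\le K\|u\|_H$ with $K=\exp(C\kappa\log^2n)$.

Because $\|u\|_H^2=\sum w_iu(z_i)$, some center satisfies $|u(z_i)|\ge\|u\|_H/(nK)$. Because $|\nabla u|\le C\|u\|_H/h$, half of this lower bound holds throughout $\Omega(z_i,ch/(nK))$. Integration over that set proves the bound on $\|u\|_H$, and the bound on the weights follows. ∎

### A.4. Stability and Noise Amplification

**LEMMA 5.** *Let $\gamma$ be as in Theorem 1(A), and let $R_\gamma\le L^{-A}$. With high probability, $\|g\|_\mu\le C\|g\|_N$ for all $g\in V$.*

*Proof.* Put $\omega=1/S$ for type-I and $\omega=1/(nh^d)$ for type-II. In both cases $\omega\asymp1/S$ and $1/n\le\omega\le e^{CL^2}$ on $\Omega$. Set

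$$\lambda=e^{-\kappa L^3},\qquad k=\lceil\kappa L^3\rceil,\qquad\ell=\kappa\delta L^{-3-3/\beta},\qquad\|v\|_*^2=\|\omega v\|_\mu^2+\lambda\|v\|_H^2.$$

The weight $\omega$ varies by at most a constant factor on each $\Omega(x,\ell)$. This follows from eqn (A.7), except for type-I with $h<\delta\log n$. In that case $\kappa\le L^2$, so $\ell\le h/L$ and the gradient bound in eqn (A.6) applies.

Let $v\in H$, and let $P$ be its Taylor polynomial of degree $k-1$ at $x\in\Omega$. We have $\ell k^{1/\beta-1}/h\le C\tau L^{-3}$, so eqn (A.3) gives $|v-P|\le e^{-k}\|v\|_H\le\lambda\|v\|_H$ on $\Omega(x,\ell)$. By eqn (A.1) and $\lambda\sup\omega^2\le1$,

$$\omega(x)^2v(x)^2\le\Lambda\|v\|_*^2,\qquad\Lambda=Ck^{d+\gamma}\ell^{-d}\le Cn\kappa^\gamma L^{9d+3d/\beta}\le CN/L^2.$$

Apply (F4) in $(H,\|\cdot\|_*)$ to the vectors representing the functionals $v\mapsto\omega(X_l)v(X_l)$, $n<l\le N$. For type-I, these vectors are i.i.d. given the centers. For type-II, they are i.i.d. because $\omega$ and $\|\cdot\|_*$ are deterministic. With high probability,

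$$\frac1{N-n}\sum_{l>n}(\omega v)(X_l)^2\ge\tfrac12\|\omega v\|_\mu^2-\tfrac12\lambda\|v\|_H^2\qquad\text{for all }v\in H.$$

For $v\in U$, Lemma 4 gives $\lambda\|v\|_H^2\le\frac12\|\omega v\|_\mu^2$. Since $\omega\asymp1/S$, the lemma follows. ∎

**LEMMA 6.** *Let the conditional density of $Y$ given $X$ be at most $B$. Fix inputs for which $\hat f$ is unique, and let $g\in V\setminus\{0\}$ satisfy $|g(X_l)|\le1$ for all $l$. Conditionally on the inputs,*

$$P\{\|\hat f-f\|_\mu\le s\}\le2BNs/\|g\|_\mu.$$

*Proof.* By linearity, $\langle\hat f,g\rangle_\mu=\sum\alpha_lY_l$, where the $\alpha_l$ depend only on the inputs and $g$. Least squares reproduces $g$ from its own values, so $\sum\alpha_lg(X_l)=\|g\|_\mu^2$. Hence $|\alpha_l|\ge\|g\|_\mu^2/N$ for some $l$. By independence, $\langle\hat f,g\rangle_\mu$ has a density bounded by $BN/\|g\|_\mu^2$. The event in question confines this variable to a fixed interval of length $2s\|g\|_\mu$. ∎

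### A.5. Proofs of the Theorems

*Proof of Theorem 1.* Let $\Pi$ be the orthogonal projection of $R^N$ onto the vectors of sample values of members of $V$, and let $\varepsilon_l=Y_l-f(X_l)$. For every $g\in V$,

$$\|\hat f-g\|_N\le\|f-g\|_N+\|\Pi\varepsilon\|_N,\qquad E\{\|\Pi\varepsilon\|_N^2\,|\,X_1,\dots,X_N\}\le\sigma^2n/N.\tag{A.8}$$

On the event of Lemma 5, $\hat f$ is unique, and

$$E\{\|\hat f-f\|_\mu^2\,|\,X_1,\dots,X_N\}\le C\Big(\frac{\sigma^2n}N+\Delta\Big),\qquad\Delta=\inf_{g\in V}\big(\|f-g\|_\mu^2+\|f-g\|_N^2\big).\tag{A.9}$$

We show that $\Delta\to0$ in probability, without any condition on $R_\gamma$. Continuous functions are dense in $L_2(\mu)$, and $E\|f-f_0\|_N^2=\|f-f_0\|_\mu^2$ for fixed $f_0$. We may therefore assume that $f$ is continuous. Take $g=\sum f(z_i)\phi_i/S$, and for fixed $\epsilon>0$ let $S_\epsilon(x)=\sum_{|z_i-x|>\epsilon}\phi_i(x)$.

For type-II, counting centers in cubes of side $h$ gives $S_\epsilon=o(nh^d)$ uniformly. By eqn (A.7), $g\to f$ uniformly on $\Omega$.

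For type-I, we have $ES_\epsilon(x)\le Cnh^d\int_{|y|>\epsilon/h}\phi=o(nh^d)$ and $P\{S(x)<cnh^d\}\le e^{-cnh^d}$. Thus $g(x)\to f(x)$ in probability for each $x\in\Omega$. Since $|g|\le\sup|f|$, it follows that $E\|f-g\|_\mu^2\to0$. The inputs with $l>n$ are independent of $g$, so $E\|f-g\|_N^2\le E\|f-g\|_\mu^2+O(n/N)\to0$.

Part (A) now follows from eqn (A.9). By eqn (A.8), $\|\hat f-f\|_N\to0$ in probability, and the law of large numbers gives (B). ∎

*Proof of Theorem 2.* We first prove uniqueness. Regard all $N$ inputs as the centers of an auxiliary type-I net. By eqn (5), its local degree is at least $\kappa(N/n)^{\min(\beta,1)/d}\ge\kappa L^3$. By Lemma 3(A) for that net, with high probability every $u\in U$ vanishing at all inputs satisfies $\|u\|_\mu\le e^{-2a\kappa L^3}\|u\|_H$. Lemma 4 then forces $u=0$.

Choose coordinates so that $0\in\Omega\subset\{x_1\ge0\}$. In the case of a corner, arrange also that $|x|\le Cx_1$ on $\Omega$. Put

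$$J=R_\gamma^{1/\gamma}L^{-2d-1},\qquad t=\delta J^2/\kappa.$$

The hypotheses give $L^2\le J\le\kappa/L$, so Lemma 3 applies. We construct three polynomials in $y=\Phi(x)$, each of degree at most $\theta_0/(3\delta)$.

(i) *A factor that grows toward the boundary.* Choose an odd $m$ with $1\le m\kappa\delta\le3$, and let $G(s)=m\int_0^s\psi_m^2$. This polynomial is odd and increasing. By eqn (A.2), $|G|\le2$ on $[-1,1]$, and $0.4\,ms\le G(s)\le ms$ for $0\le s\le1/m$. For a small constant $\epsilon\le1/4$, define

$$P_1(y)=T_{\lfloor\epsilon\kappa\rfloor}\Big(1-G\Big(\frac{y_1-t}2\Big)\Big).$$

Its degree is at most $6\epsilon/\delta$, and $\|P_1\|_I\le6^{\epsilon\kappa}\le e^{a\kappa}$. We have $J^2/\kappa^2\le mt\le3J^2/\kappa^2$, and $\frac12e^{k\sqrt s}\le T_k(1+s)\le e^{k\sqrt{2s}}$ for $0\le s\le1$. Hence

$$|P_1|\le1\ \ (t\le y_1\le1),\qquad|P_1|\le e^{J/2}\ \ (0\le y_1\le t),\qquad P_1\ge e^{cJ}\ \ (0\le y_1\le t/2).$$

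(ii) *A factor that localizes near the origin.* Let $k_2$ be the largest odd integer not exceeding $\theta_0/(3J\delta)$, and let $P_2=\Psi_{k_2}^{\lfloor J\rfloor}$. Then $\|P_2\|_I\le1$. By eqn (A.2), $|P_2(y)|\le e^{-\lfloor J\rfloor}$ for $y\in I$ with $|y|\ge r$, where $r=2e\sqrt d/k_2\le CJ\delta$. By Markov's inequality, $P_2\ge1/2$ for $|y|\le N^{-3}$.

(iii) *A factor that vanishes at the remaining samples.* Let $D=\{x\in\Omega:y_1\le t,\ |y|\le r\}$. In general $\mu(D)\le Ctr^{d-1}$, and at a corner $\mu(D)\le Ct^d$. In both cases,

$$N\mu(D)\le CJ^{d+\gamma}/R_\gamma\le C(J/L^2)^d/L.$$

Put $k_3=\lceil J/L^2\rceil$. With probability $1-O(1/L)$, the set $D$ contains fewer than $\binom{k_3+d}{d}$ inputs. There is then a polynomial $P_3$ of degree at most $k_3$ that vanishes at their images and has $\|P_3\|_I=1$. The set $E=\Phi(\Omega(0,N^{-3}))$ has volume at least $cN^{-3d}$. By (F1), $|P_3|\ge e^{-Ck_3L}\ge e^{-CJ/L}$ on at least half of $E$.

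Let $P=P_1P_2P_3$. At the inputs in $D$, the function $P\circ\Phi$ is zero. At every other input, either $y_1>t$, or $y_1\le t$ and $|y|>r$. In both cases $|P\circ\Phi|\le1$. On $E$ we have $y_1\le N^{-3}\le t/2$, so

$$\|P\circ\Phi\|_\mu\ge e^{cJ-CJ/L-CL}\ge e^{c'J}$$

for some $c'>0$. Since $\|P\|_I\le e^{a\kappa}$, Lemma 3(B) supplies $g\in V$ with $|g-P\circ\Phi|\le1$ on $\Omega$. Apply Lemma 6 to $g/2$ with $s=e^{c'J/2}$. The resulting probability is $O(Ne^{-c'J/2})$, which tends to zero because $J\ge L^2$. ∎

*Proof of Corollary 1.* The expression (7) is the exponent of $N$ in $n\kappa^\gamma$. Apply Theorems 1 and 2. ∎

*Proof of Theorem 3.* First fix $n$, $h$, and a finite set $F$ with fewer than $n$ points. In this proof, constants may depend on these three. Suppose that the centers are distinct, that all lie within a small distance $s$ of $F$, and that each point of $F$ has a center within distance $s$.

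Select one such center for each point of $F$. Let $z_i$ be an unselected center, and let $z_j$ be the selected center near the same point $x_0\in F$. Let $u$ be the component of $(\phi_i-\phi_j)/|z_i-z_j|$ that is orthogonal in $H$ to the selected basis functions. Then $u\in U$ vanishes at the selected centers, and

$$\|u\|_H^2=\frac{u(z_i)-u(z_j)}{|z_i-z_j|}.$$

Since $\nu>0$, the basis functions centered at the points of $F$ and their first partial derivatives are linearly independent. Hence $c\le\|u\|_H\le C$ for small $s$, and $u$ has bounded first and second derivatives. It follows that $|u|\le Cs$ within distance $s$ of $F$, whereas $|\nabla u(x_0)|\ge c$.

Consequently, for every sufficiently small $t$ and all $s$ sufficiently small compared with $t$, there is a coordinate vector $e_p$ such that $|u|\ge ct$ on $B(x_0+te_p,s)$. The same bounds hold for $g=u/S$, because $S$ lies between positive constants on bounded sets.

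Now let $X=\sum_{k\ge1}(t_k\eta_k+s_k\zeta_ke_1)$, with all $\eta_k$ and $\zeta_k$ independent. The variable $\zeta_k$ is uniform on $\{0,1\}$. The vector $\eta_k$ is zero with probability $1-N_k^{-2}$, and otherwise it is uniform on $\{e_1,\dots,e_d\}$. We require $N_{k+1}\ge2N_k$, $s_k\le t_k/4$, and $t_{k+1}\le s_k/4$. Then $X$ is bounded and nonatomic.

We choose the parameters inductively. Let $F_k$ be the support of the sum of the first $k-1$ terms. Take $N=N_k$ so large that $n$ exceeds the number of points of $F_k$ and that, with probability at least $1-1/k$, every point of $F_k$ occurs as the partial sum of some center. With probability at least $1-2/N_k$, all $N_k$ inputs have $\eta_j=0$ for every $j\ge k$, and so lie within $2s_k$ of $F_k$.

Fix $t_k$ small enough for the argument above. Each ball $B(x_0+t_ke_p,2s_k)$, $x_0\in F_k$, has $\mu$-measure bounded below by a positive number that does not depend on $s_k$ or on later choices. Thus, for sufficiently small $s_k$, on the two events just described there is a net with

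$$\|g\|_\mu\ge N_k^3\max_l|g(X_l)|>0.$$

The estimator $\hat f$ is unique, because the centers are distinct inputs and $[\phi_i(z_j)]$ is positive definite. Lemma 6 with $s=N_k$ completes the proof. ∎

*Proof of Theorem 4.* Let $\chi$ be a fixed smooth cutoff that equals one on $I/4$ and is supported in $I/2$. The derivatives of $\Phi^{-1}$ on $I/2$ are bounded uniformly in $\tau\le1$. Hence $\chi\cdot(f\circ\Phi^{-1})$ has Hölder norm at most $CM$.

Jackson's theorem gives a polynomial $P$ of degree at most $\theta_0/\delta$ with $\|P\|_I\le CM$ and $\sup_\Omega|f-P\circ\Phi|\le CM\delta^q$. For large $C_q$ we have $\kappa\ge C_0\log n$ and $e^{-a\kappa}\le\delta^q$. Lemma 3(B) then proves (A). Part (B) follows from eqn (A.9), whose derivation used only Lemma 5 and the variance bound. ∎

*Proof of Theorem 5.* Here $\kappa=h^2/\delta^2\le\log n$, and constants may depend on $\epsilon$. Call an index $j$ *good* if there is a trigonometric sum $W_j(x)=\sum_\eta a_\eta e^{i\eta\cdot(x-z_j)}$, with $|\eta|\le C/\delta$ and $\sum|a_\eta|\le C$, such that

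$$W_j(z_i)=0\ \ (\text{all }i),\qquad\partial_1W_j(z_i)=0\ \ (i\ne j),\qquad\partial_1W_j(z_j)=1/\delta.$$

Fix a closed ball in the interior of $\Omega$. By Lemma 1(A), it contains a fixed positive fraction of the centers. We claim that, with probability at least $1-\epsilon$, at least $cn$ of these have good indices.

For type-II, let $D_k$ be the product Dirichlet kernel of period one and degree $k$, normalized by $D_k(0)=1$. Its coefficients are positive and sum to one, and $|D_k(x)|\le C/(k|x|)$ for $|x|\le1/4$. The centers are $c\delta$-separated. The matrix argument in Lemma 4, with $D_k^{d+1}$ and $k\asymp1/\delta$, gives a trigonometric polynomial $Q_j$ that is one at $z_j$ and zero at the other centers. The moduli of its coefficients sum to at most $2$. Then $W_j=Q_j^2\sin((x-z_j)_1/\delta)$ shows that every index is good.

For type-I, consider the trigonometric polynomials of period one and degree at most $k=\lceil B/\delta\rceil$ in each variable, with the $L_2$ norm over a period. This space has dimension $m=(2k+1)^d$. Let $v_x$ and $v_x'$ be the unit vectors proportional to the representers of $W(x)$ and $\partial_1W(x)$. They are orthogonal. By Parseval's identity and the density bound, the operators $E\,v_X\otimes v_X$ and $E\,v_X'\otimes v_X'$ have norm at most $C/m$, with $C$ independent of $B$.

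Let $\Pi_j$ project onto the span of $v_{z_i},v'_{z_i}$, $i\ne j$. It has rank at most $2n$ and is independent of $z_j$, so

$$E\big\{\|\Pi_jv_{z_j}\|^2+\|\Pi_jv'_{z_j}\|^2\big\}\le Cn/m\le CB^{-d}.$$

When the sum in braces is at most $1/10$, the vector $v'_{z_j}$ is at distance at least $1/2$ from the span of $v_{z_j}$ and the range of $\Pi_j$. There is then a $W$ of norm one with all the required zeros and $|\partial_1W(z_j)|\ge ck\sqrt m$. The moduli of its coefficients sum to at most $\sqrt m$, so $j$ is good. The expected number of bad indices is therefore at most $CnB^{-d}$, and the claim follows for large $B$.

Now let $g=\sum w_i\phi_i/S$. We may assume that $\|g\|_\mu\le2$, since otherwise eqn (9) is trivial. Lemma 4 then gives $\max|w_i|\le e^{C\log^3n}$. Put

$$u=(f-g)S=\sum_i\big((x-z_i)_1+b_i\big)\phi_i,\qquad b_i=(z_i)_1-w_i.$$

For a good index $j$, define

$$\chi_j(x)=(\pi h^2/2)^{-d/2}\phi_j(x)\sum_\eta a_\eta e^{h^2|\eta|^2/2}e^{2i\eta\cdot(x-z_j)}.$$

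Then $|\chi_j|\le h^{-d}e^{C\kappa}\phi_j$, and a Gaussian integral gives

$$\int\chi_j(x)e^{-|x-z|^2/h^2}dx=W_j(z)e^{-|z-z_j|^2/(2h^2)}.$$

Evaluate this identity, and its derivative in the first coordinate of $z$, at every center. It follows that $\int\chi_ju=h^2/(2\delta)\ge\delta/2$.

Sum over the good indices in the fixed ball. Their basis functions satisfy $\int_{R^d\setminus\Omega}\phi_j\le Ce^{-c/h^2}$. Since $nh^d\ge1$, we obtain

$$\delta e^{-C\kappa}\le\int_\Omega|f-g|\,S^2\,dx+e^{C\log^3n-c/h^2}.$$

The last term is negligible, because $h^{-2}\ge n^{2/d}/\log n$ and the left side is at least $n^{-C}$. By eqn (A.6), $S\le C\kappa^{d/2}\log n$. The integral is therefore at most $C\kappa^d(\log^2n)\|f-g\|_\mu$, and eqn (9) follows. ∎
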